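# How much can a run forget? The exact cost of removing alternation from weak and Büchi automata under arbitrary Muller conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli's decision procedure for the spatio-temporal description logic $\mathcal{MTALC}(\mathcal D_x)$ replaces the runs of an $n$-state weak alternating automaton by *forgetful* runs, which record only the current set of states, and compensates by changing the acceptance condition. This would give a nondeterministic automaton with $2^n$ states. The known $\Omega(3^n)$ lower bound concerns Büchi acceptance, so it does not exclude that some other condition succeeds.

We determine exactly how many states are needed, with acceptance conditions placed on transitions. The worst case for weak alternating automata is $3^{n-1}+1$. A Büchi condition attains it, and for $n\ge3$ no Muller condition saves a single state, even on words over five letters. Over unrestricted finite alphabets, the worst case for alternating Büchi automata is $2\cdot3^{n-1}-2^n+2$, and we give the exact value for every arrangement of components and accepting states. The base 3 is already forced by weakly cyclic TBoxes with two axioms. Over unrestricted finite alphabets it is also forced on the smallest regular model.

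## 1. Introduction

Weak alternating automata [Muller et al. 1992] are a common intermediate step between temporal logics and their decision procedures. A formula translates almost directly into such an automaton. The expensive step is to make the automaton nondeterministic. The standard method [Miyano and Hayashi 1984] stores the set $S$ of active states together with a subset $O\subseteq S$ of states that still owe a visit to an accepting state. This takes up to $3^n$ states.

Isli [2003, Section 7] uses these automata for a description logic with spatial constraints and weakly cyclic TBoxes, and proposes to dispense with the second set. A *forgetful run* keeps only $S$. The Büchi condition is replaced by a different condition on the sets that recur along a branch. Two bounds are derived: $2^n$ states for the nondeterministic automaton and, when there are no spatial constraints, one node per set of states in a finite representation of a run.

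The particular condition chosen there is incorrect (Example 3.1), but the idea deserves an answer. A general acceptance condition can hold far more information than the states do, and changing the condition does give $2^n$ states for automata obtained from linear temporal logic [Gastin and Oddoux 2001]. How many states are needed if the transitions and the acceptance condition may both be chosen freely?

We allow the nondeterministic automaton any *Muller condition*, that is, any condition on the set of transitions taken infinitely often along a branch. We prove the following, for words and for trees of any fixed arity.

1. Weak alternating automata with $n$ states need exactly $3^{n-1}+1$ states in the worst case. A Büchi condition on transitions suffices. For $n\ge3$, five letters suffice for the lower bound (Corollary 6.5 and Theorem 7.2).
2. The *shape* of an alternating Büchi automaton consists of its ordered components and its accepting states. For every shape we give the exact worst case over all finite alphabets, both for Muller and for Büchi acceptance (Theorem 6.4). In particular, $2^n$ states suffice for a shape if and only if no component with two or more rejecting states is reachable from an accepting state.
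3. There is a TBox with two weakly cyclic axioms, four primitive concepts and nesting depth $\ell+1$ whose models need $\Theta(3^\ell)$ states, whatever Muller condition is used (Theorem 7.4).
4. Over an alphabet of exponential size, the smallest regular model of an $n$-state weak automaton can have $\Omega(3^n/\sqrt n)$ nodes (Theorem 8.1).

### 1.1 Recovering the forgotten set: an overview

An arbitrary Muller automaton has no distinguished accepting transitions from which to measure what is "owed". We recover this information from its graph.

We take the product of the recurring part of a run with the rejecting states of the alternating automaton. The strongly connected components of the product rank the pending obligations at each state of the Muller automaton. We then renew the obligations one at a time. For each $\theta$, the ranking must at some moment separate the top $\theta$ obligations from the others. Otherwise one component would cover all recurring transitions, and an accepting run could postpone an obligation forever.

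Permuting the obligations between renewals forces every $\theta$-element subset to occur as the top set. Summing over $\theta$ recovers the number of possible sets $O$.

### 1.2 Related work

#### 1.2.1 Lower bounds

The closest result is that of Boker, Kupferman and Rosenberg [2010]. They prove an $\Omega(3^n)$ bound for translating alternating Büchi automata into nondeterministic *Büchi* automata, already for universal automata over a fixed alphabet. This bound does not carry over to Muller automata, since converting a Muller condition into a Büchi condition itself costs states. For Muller targets we know of no earlier bound with base greater than 2. Kupferman, Morgenstern and Murano [2006] study when an acceptance condition can be placed on the subset construction of a nondeterministic automaton.

Our use of an alphabet containing all possible transitions follows Sakoda and Sipser [1978] and Yan [2008]. Recombining the cycles of accepting runs goes back to Michel [1988] and Löding [1999], and ranking the states of a run is familiar from Kupferman and Vardi [2001]. The new ingredient is the argument of Section 5.

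#### 1.2.2 Constructions

Our upper bounds refine the construction of Miyano and Hayashi and, for singleton components, that of Gastin and Oddoux. Checking components in turn is a known device; see, for example, Li, Schewe and Vardi [2023]. Isli [2020] later returned to a two-set construction for automata with spatial constraints, with $(2/3)^{|F|}3^n+1$ states, where $F$ is the set of accepting states.

#### 1.2.3 Concrete domains

Reasoning in $\mathcal{ALC}(\mathcal D)$ with general TBoxes is now known to be ExpTime-complete for domains such as RCC8 [Borgwardt et al. 2024; Demri and Gu 2026]. Our results concern the size of automata and models, and are compatible with these bounds.

### 1.3 Assumptions on what is counted

We count only states, and make the following assumptions.

1. A nondeterministic automaton may have several initial states and parallel transitions.
2. Its acceptance condition refers to transitions and may have any size. Conditions on states are a special case, so the lower bounds apply to them too.
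3. A state that accepts everything, written $q_\#$ by Isli, is counted like any other.

## 2. Automata and their shapes

Fix a set $K=\{d_1,\dots,d_k\}$ of directions. A tree over a finite alphabet $\Sigma$ is a map $t:K^*\to\Sigma$. Infinite words are the case $k=1$.

**Definition 2.1 (alternating Büchi automaton).** An alternating Büchi automaton is a tuple $\mathcal A=(\Sigma,Q,\delta,q_0,F)$. Each $\delta(q,a)$ is a positive Boolean formula over $K\times Q$, possibly *true* or *false*. States in $F\subseteq Q$ are *accepting* and the others are *rejecting*.

A *move* from $S\subseteq Q$ on $a$ is a family $Y=(Y_q)_{q\in S}$ of subsets of $K\times Q$ such that $Y_q$ satisfies $\delta(q,a)$. For $O\subseteq S$ put
$$Y(O,d)=\{q' : (d,q')\in Y_q\text{ for some }q\in O\}.$$
A *run* on $t$ gives each node $u$ a set $S_u$ and a move $Y^u$ from $S_u$ on $t(u)$, with $S_\epsilon=\{q_0\}$ and $S_{ud}=Y^u(S_u,d)$. A *history* along a branch is a sequence of states that starts at $q_0$ and follows these moves. The run is accepting if every infinite history visits $F$ infinitely often.

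By positional determinacy of Büchi games [Emerson and Jutla 1991], this defines the same language as runs whose choices depend on the history.

**Definition 2.2 (Muller automaton).** A nondeterministic Muller automaton has finite sets of states and transitions, and a set of initial states. Each transition has a source, a letter and one target per direction. An *edge* is a transition together with a direction. A run is accepting if, on every branch, the set of edges taken infinitely often belongs to a given family.

We use three special forms of this family.

1. A *Büchi* condition requires a marked edge to recur.
2. A *generalised Büchi* condition requires each of several colours to recur.
3. A *Rabin* condition is a list of pairs $(I,J)$ of sets of edges. It requires that, for some pair, an edge of $I$ recurs and no edge of $J$ does.

Büchi and parity conditions are Rabin conditions.

**Remark 2.3 (spatial constraints).** Isli's automata test literals and spatial constraints on feature chains. On a given input tree, each of the finitely many tests is true or false at each node. Taking the truth values as the letter gives an automaton as in Definition 2.1, so our upper bounds on states apply to these automata. Our lower bounds use no spatial constraints, since letters can be coded by primitive concepts.

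**Definition 2.4 (shape).** A shape is a tuple $\mathcal S=(Q,\ge,q_0,F)$, where $\ge$ is a preorder on $Q$, $q_0\ge q$ for all $q$, and $F\subseteq Q$. The equivalence classes of $\ge$ are its *components*. An automaton with these $Q,q_0,F$ *has shape* $\mathcal S$ if $q'$ occurs in $\delta(q,a)$ only when $q\ge q'$. A shape is *weak* if $F$ is a union of components.

Once unreachable states are deleted, every automaton has the shape given by reachability, and the automaton is weak when this shape is.

**Definition 2.5 (blocks and sustained sets).** Let $S\subseteq Q$.

1. The *blocks* of $S$ are the nonempty intersections of $S\setminus F$ with components.
2. $S$ is *sustained* if for every $q\in S$ there is a state $p\in S$ such that $p\ge q$ and the component of $p$ meets $F$.

Every subset of $F$ is sustained, including the empty set.

**Definition 2.6 (cost of a shape).** If $S$ is sustained and has blocks $X_1,\dots,X_m$ with $m\ge1$, put
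$$\mu(S)=1+\sum_{j=1}^m\bigl(2^{|X_j|}-2\bigr),\qquad \beta(S)=m+\sum_{j=1}^m\bigl(2^{|X_j|}-2\bigr).$$
For every other $S$ put $\mu(S)=\beta(S)=1$. Finally, let
$$\mu(\mathcal S)=\sum_{S\subseteq Q}\mu(S),\qquad \beta(\mathcal S)=\sum_{S\subseteq Q}\beta(S).$$

## 3. Examples

Let $\varphi(r)=3^r-2^{r+1}+1$. This is the number of pairs $(X,O)$ with $\emptyset\ne O\subsetneq X\subseteq\{1,\dots,r\}$. It satisfies $\varphi(r+1)\ge3\varphi(r)$.

**Example 3.1 (the original forgetful condition).** On words, let the accepting state $q_0$ always move to $q_0\wedge q_1$. Let the rejecting state $q_1$ move to *true* if $p$ holds, and to $q_1$ otherwise. The automaton expresses that $p$ holds infinitely often.

The condition in [Isli 2003] requires every recurring set to consist of accepting states. Here every set after the first is $\{q_0,q_1\}$, so that condition accepts nothing.

**Example 3.2 (singleton components).** If all components are singletons, so are all blocks, and $\mu(\mathcal S)=2^n$. Example 3.1 has such a shape.

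**Example 3.3 (one source).** Let $F=\{q_0\}$ be a component, and let the other $n-1$ states form one component below it. This shape is weak. Its nonempty sustained sets are those containing $q_0$, so
$$\mu(\mathcal S)=\beta(\mathcal S)=2^n+\varphi(n-1)=3^{n-1}+1.$$

**Example 3.4 (one component).** Let $Q$ be a single component with one accepting state. Every set is sustained, so
$$\mu(\mathcal S)=\beta(\mathcal S)=2^n+2\varphi(n-1)=2\cdot3^{n-1}-2^n+2.$$

## 4. What can be forgotten

**Lemma 4.1.** *Along a branch of an accepting run, all but finitely many nodes carry a sustained set.*

**Proof:** From some level on, the sets contain only states that occur infinitely often on the branch. Let $q$ be such a state. By König's lemma there is an infinite history along the branch whose states are all $\ge q$. It eventually stays in one component. That component meets $F$, because the run is accepting. At all sufficiently late levels, this history supplies the state $p$ required for $q$ in Definition 2.5. ∎

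**Theorem 4.2.** *Every alternating Büchi automaton of shape $\mathcal S$ is equivalent to a nondeterministic Büchi automaton with $\beta(\mathcal S)$ states, and to a nondeterministic generalised Büchi automaton with $\mu(\mathcal S)$ states.*

**Proof:** Let $C_1,\dots,C_c$ be the blocks of $Q$. An infinite history is rejecting exactly when it eventually stays in some $C_j$. If $c=0$, the subset construction suffices, so assume $c\ge1$. Both automata guess a run of the alternating automaton. We describe their edge in direction $d$ for a guessed move $Y$ from $S$, and write $S'=Y(S,d)$.

*The Büchi automaton.* Its states are:

- the pairs $(S,O)$ with $S$ sustained and $O$ a nonempty subset of a block of $S$;
- the pairs $(S,\emptyset)$ with $S$ not sustained or $S\subseteq F$.

There are $\beta(\mathcal S)$ of them. Let $\mathit{first}(S)$ be $(S,\emptyset)$ if that is a state. Otherwise let it be $(S,S\cap C_j)$ for the least $j$ with $S\cap C_j\ne\emptyset$. The initial state is $\mathit{first}(\{q_0\})$. From $(S,O)$, the first applicable rule is used.

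1. If $O=\emptyset$ or $S'$ is not sustained, go to $\mathit{first}(S')$. Mark the edge if $S\subseteq F$.
2. Let $O\subseteq C_j$. If $O'=Y(O,d)\cap C_j$ is nonempty, go to $(S',O')$.
3. If $S'$ meets some $C_i$ with $i>j$, go to $(S',S'\cap C_i)$ for the least such $i$.
4. Go to $\mathit{first}(S')$ and mark the edge.

Suppose that a history stays in $C_j$ from some level on. After that level rule 1 marks nothing. If rule 4 is used after that level, then from there on one of the following always holds: $O=\emptyset$; or $O\subseteq C_i$ for some $i<j$; or $O$ contains the current state of the history. Indeed, $\mathit{first}(S')$ has this property, rules 1–3 preserve it, and it excludes rule 4. So the branch has finitely many marks.

Conversely, suppose that the guessed run is accepting but some branch has finitely many marks. By Lemma 4.1, eventually only rules 2 and 3 are used on it. Rule 3 increases the index, so eventually only rule 2 is used. König's lemma then gives an infinite history that stays in one $C_j$, a contradiction.

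*The generalised Büchi automaton.* Its states are the plain sets $S\subseteq Q$, and the pairs $(S,O)$ with $S$ sustained and $O$ a nonempty *proper* subset of a block. There are $\mu(\mathcal S)$ of them. The initial state is $\{q_0\}$, and the colours are $1,\dots,c$.

From a plain set $S$, the automaton guesses $j$ and starts a *check* with $O=S\cap C_j$. From a pair $(S,O)$, it continues the check for the $j$ with $O\subseteq C_j$. In both cases let $O'=Y(O,d)\cap C_j$. The target is $(S',O')$ if that is a state, and $S'$ otherwise. The edge has colour $j$ if $O'=\emptyset$.

If a history stays in $C_j$ from some level on, no check started later produces colour $j$. So the automaton rejects.

Conversely, let the guessed run be accepting. Along each branch, keep choosing the same $j$ until colour $j$ appears, and then pass to the next index cyclically. This choice depends only on the past, so it defines a run on the whole tree. Suppose that $j$ is chosen forever on some branch. By Lemma 4.1, the automaton eventually returns to a plain set only when $O'=S'\cap C_j$. The next check then starts with this same $O'$. König's lemma again gives an infinite history that stays in $C_j$, a contradiction. ∎

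## 5. What cannot be forgotten

**Definition 5.1 (thread language).** Let $X$ be the disjoint union of nonempty finite sets $X_1,\dots,X_m$, with $m\ge1$. Let $G$ be the group of permutations of $X$ that preserve each $X_j$. The alphabet $\Gamma$ has the following letters, each denoting a relation on $X$:

1. each $\pi\in G$, denoting its graph;
2. a letter $b$, denoting $\bigcup_j X_j\times X_j$;
3. for each $x\in X$ a letter $r_x$, denoting the identity with the pair $(x,x)$ removed.

A *thread* of a word $\gamma_0\gamma_1\cdots$ is a sequence $x_t,x_{t+1},\dots$, starting at any time $t$, with $(x_i,x_{i+1})\in\gamma_i$ at every step. The language $\Lambda(X_1,\dots,X_m)$ consists of the infinite words with no infinite thread.

**Theorem 5.2.** *Every Muller automaton for $\Lambda(X_1,\dots,X_m)$ has at least $1+\sum_j(2^{|X_j|}-2)$ states. Every Rabin automaton for it has at least $m+\sum_j(2^{|X_j|}-2)$ states.*

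**Proof:** Let $\mathcal B$ be such an automaton, with state set $P$, and put $M=|P|\,|X|^2$.

*Step 1: the input.* Choose a nonempty word $g$ over $G$ whose product is the identity and whose prefixes have all elements of $G$ as their products. Put
$$v_j=b^M\prod_{x\in X_j}\bigl(g^Mr_x\bigr),\qquad w=(v_1\cdots v_m)^\omega .$$
A thread never leaves its set $X_j$, and a thread in $X_j$ cannot cross $v_j$. So $\mathcal B$ has an accepting run $p_0,p_1,\dots$ on $w$. Let $E$ be its set of recurring edges. From now on we consider only times after which the run stays in $E$.

*Step 2: ranks.* Define a graph $H$ on $P\times X$. For each edge $e\in E$ from $p$ to $p'$ with letter $\gamma$, and each $(x,y)\in\gamma$, it has an arc $(p,x)\to(p',y)$ labelled $e$. We claim:

> $(*)$ No strongly connected component of $H$ contains arcs with all the labels in $E$.

Otherwise that component has a closed walk whose set of labels is exactly $E$. Follow the given run until it reaches the state of $\mathcal B$ at which the walk begins, and then repeat the labels of the walk forever. This is an accepting run on a word with an infinite thread, which is impossible.

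Give the components of $H$ distinct numbers in $\{1,\dots,|P||X|\}$, so that the number never increases along an arc. Let $\rho_p(x)$ be the number of the component of $(p,x)$. Thus each state $p$ has a *ranking* $\rho_p:X\to\mathbb N$.

For $1\le\theta<|X_j|$, a ranking has the *cut* $(j,\theta)$ if its $\theta$-th largest value on $X_j$ is strictly greater than its $(\theta+1)$-th largest. Values are counted with multiplicity. A state is *flat* if its ranking has no cut, that is, if the ranking is constant on each $X_j$.

*Step 3: calm factors.* The sum $\Phi_t=\sum_{x}\rho_{p_t}(x)$ lies between $1$ and $M$. It does not increase on a letter in $G\cup\{b\}$, since each such letter contains a permutation. Call an occurrence of a factor *calm* if $\Phi$ is constant throughout it. Every occurrence of $g^M$ contains a calm copy of $g$, and every occurrence of $b^M$ contains a calm letter $b$.

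After a letter $b$, every rank on $X_j$ is at most the least previous rank on $X_j$. So a calm $b$ starts in a flat state.

Along a calm copy of $g$, no thread increases its rank and the sum is constant, so every thread keeps its rank. If the copy starts with ranking $\sigma$, the ranking after a prefix with product $\pi$ is $\sigma\circ\pi^{-1}$. Hence every function in the $G$-orbit of $\sigma$ is the ranking of some state.

Choose one calm copy of $g$ in each successive factor $g^M$. Let these copies start at times $t_1<t_2<\cdots$, with rankings $\sigma_1,\sigma_2,\dots$.

*Step 4: every cut occurs in some $\sigma_i$.* The word between $t_i$ and $t_{i+1}$ consists of whole copies of $g$, possibly some letters $b$, and exactly one letter $r_{x_i}$. So each $z\ne x_i$ has a thread from $z$ at time $t_i$ to $z$ at time $t_{i+1}$. In particular,
$$\sigma_{i+1}(z)\le\sigma_i(z)\qquad(z\ne x_i).\tag{1}$$

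Suppose that no $\sigma_i$ has the cut $(j,\theta)$. Let $c_i$ be the common $\theta$-th and $(\theta+1)$-th largest value of $\sigma_i$ on $X_j$. Then at least $\theta+1$ elements of $X_j$ have $\sigma_i$-rank at least $c_i$, and at most $\theta-1$ have $\sigma_i$-rank greater than $c_i$.

Consequently at least $\theta$ elements $z\in X_j\setminus\{x_i\}$ satisfy $\sigma_{i+1}(z)\ge c_{i+1}$, and one of them, say $z_i$, also satisfies $\sigma_i(z_i)\le c_i$. With (1) this gives
$$c_{i+1}\le\sigma_{i+1}(z_i)\le\sigma_i(z_i)\le c_i.\tag{2}$$
So $c_i$ is eventually a constant $c$. For all large $i$, (2) shows that the thread of $z_i$ gives a walk in $H$ that begins and ends in component $c$, and therefore stays in it. The labels of this walk are all the edges taken between $t_i$ and $t_{i+1}$. Every edge of $E$ is taken infinitely often, so component $c$ contains all labels. This contradicts $(*)$.

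*Step 5: counting.* Give the cut $(j,\theta)$ the weight $\binom{|X_j|}{\theta}$. Let $\sigma$ have $h\ge1$ cuts, the heaviest of weight $W$.

A function in the orbit of $\sigma$ corresponds to a choice, for each cut $(j,\theta)$, of the top $\theta$ elements of $X_j$, where the choices within one $X_j$ are nested. There are $W$ choices for the heaviest cut. Each further cut splits an existing part into two nonempty parts of prescribed sizes, which can be done in at least two ways. So the orbit has at least $2^{h-1}W\ge hW$ elements. This is at least the total weight of the cuts of $\sigma$.

Now sum over the distinct orbits of those $\sigma_i$ that have a cut. These orbits are disjoint, and by Step 3 their elements are rankings of states. By Step 4, each cut occurs in at least one of them. So the number of states that are not flat is at least
$$\sum_{j=1}^m\ \sum_{\theta=1}^{|X_j|-1}\binom{|X_j|}{\theta}=\sum_{j=1}^m\bigl(2^{|X_j|}-2\bigr).$$
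Step 3 also supplies a flat state. This proves the first claim.

*Step 6: Rabin conditions.* It remains to find $m$ flat states when the condition is Rabin. Take a pair $(I,J)$ satisfied by $E$, and an edge $e\in E\cap I$. Split the run at one flat state in each factor $b^M$. In each resulting piece, the letters $r_x$ all come from a single $X_j$.

Regard the pieces as arcs between flat states. Every sufficiently late piece lies on a cycle of such arcs. So some piece containing $e$ lies on a simple cycle. Reaching this cycle and repeating it gives an accepting run, since the cycle contains $e$ and stays in $E$.

For each $j$, the cycle must therefore read some $r_x$ with $x\in X_j$. Otherwise all its letters contain a permutation of $X_j$, and there is an infinite thread. So the cycle has at least $m$ pieces, and passes through at least $m$ distinct flat states. ∎

## 6. The exact cost of a shape

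The lower bounds use *universal* word automata. In these, a letter either maps a state to a set of states, read as a conjunction, or makes it *fail*.

Write $S\cdot u$ for the set reached from $S$ on the finite word $u$. It is undefined if some history fails. Write $\mathit{Acc}(w)$ for the set of states from which the infinite word $w$ is accepted. Then $uw$ is accepted if and only if $\{q_0\}\cdot u$ is defined and is contained in $\mathit{Acc}(w)$.

Let $\mathcal U$ be a universal automaton and $\mathcal B$ an equivalent Muller automaton. For $S\subseteq Q$, let $P_S$ be the set of states that an accepting run of $\mathcal B$ on a word $uw$ can occupy after $u$, where $u$ and $w$ range over the pairs with
$$\{q_0\}\cdot u=S=\mathit{Acc}(w).$$
If such a pair exists, then $P_S\ne\emptyset$.

**Lemma 6.1.** *The sets $P_S$ are pairwise disjoint.*

**Proof:** Let $(u,w)$ and $(u',w')$ witness $p\in P_S$ and $p\in P_{S'}$. Exchanging the tails of the two runs shows that $uw'$ and $u'w$ are accepted. Hence $S\subseteq S'$ and $S'\subseteq S$. ∎

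**Definition 6.2 (carrying a thread language).** The set $S$ *carries* $\Lambda=\Lambda(X_1,\dots,X_m)$ if there are a word $u$ and a map $h:\Gamma\to\Sigma^+$, extended to words letter by letter, such that:

1. $\{q_0\}\cdot u=S$, and $S\cdot h(\gamma)=S$ for all $\gamma\in\Gamma$;
2. $\mathit{Acc}(h(w))\subseteq S$ for all $w\in\Gamma^\omega$, with equality exactly when $w\in\Lambda$.

**Lemma 6.3.** *If $S$ carries $\Lambda$, then $\Lambda$ is accepted by a Muller automaton with state set $P_S$. If $\mathcal B$ is Rabin, so is this automaton.*

**Proof:** The initial states are the states of $P_S$ that $\mathcal B$ can reach on $u$. For $p,p'\in P_S$, introduce an edge $(p,\gamma,Z,p')$ whenever $\mathcal B$ has a path from $p$ to $p'$ that reads $h(\gamma)$ and uses exactly the set $Z$ of edges. A set of new edges is accepting if the union of their sets $Z$ is accepting in $\mathcal B$. A Rabin pair $(I,J)$ becomes the pair of sets of new edges whose $Z$ meets $I$ and $J$, respectively.

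If the new automaton accepts $w$, then $\mathcal B$ accepts $u\,h(w)$. So $S\subseteq\mathit{Acc}(h(w))$, and $w\in\Lambda$.

Conversely, let $w\in\Lambda$. Then $\mathcal B$ has an accepting run on $u\,h(w)$. Every suffix of $w$ is in $\Lambda$, so this run is in $P_S$ after $u\,h(v)$ for every prefix $v$ of $w$. It therefore gives an accepting run of the new automaton. ∎

**Theorem 6.4.** *For every shape $\mathcal S$ and every $k\ge1$, there is an alternating Büchi automaton of shape $\mathcal S$ on $k$-ary trees, over a finite alphabet, such that:*

1. *every equivalent Muller automaton has at least $\mu(\mathcal S)$ states; and*
2. *every equivalent Rabin automaton has at least $\beta(\mathcal S)$ states.*

*Both bounds of Theorem 4.2 are therefore exact.*

**Proof:** First let $k=1$. The letters of $\mathcal U$ are all maps that send each $q\in Q$ either to a subset of $\{q':q\ge q'\}$ or to failure. Each letter acts on the states as that map.

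Every $S\subseteq Q$ is reached from $q_0$ by one letter. Also $S=\mathit{Acc}(a^\omega)$, where $a$ sends the states of $S$ to $\emptyset$ and fails elsewhere. So $|P_S|\ge1$ for all $S$.

Let $S$ be sustained, with blocks $X_1,\dots,X_m$ and $m\ge1$. We show that $S$ carries $\Lambda(X_1,\dots,X_m)$. Each letter below is applied to a specified current set. It fails outside that set, and it fixes the states of the set that are not mentioned.

1. $h(\pi)$ is the letter that sends $x$ to $\{\pi(x)\}$, for $x\in S\setminus F$.
2. $h(b)$ is the letter that sends each $x\in X_j$ to $X_j$.
3. If the component of $x$ contains a state $f\in F$, then $h(r_x)$ has two letters. The first sends $x$ to $\{f\}$. The second is applied to $(S\setminus\{x\})\cup\{f\}$, and sends $f$ to $\{x\}\cup(\{f\}\cap S)$.
4. Otherwise, since $S$ is sustained, some $p\in S$ lies strictly above $x$. Then $h(r_x)$ is the letter that sends $x$ to $\emptyset$ and $p$ to $\{p,x\}$.

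Each $h(\gamma)$ maps $S$ onto $S$ and fails outside $S$. Consider the paths through $h(\gamma)$ that start in $S$, stay in one component and avoid $F$. Their pairs of endpoints form exactly the relation $\gamma$. Moreover, every state of $S$ is reached after each image of a letter. Hence $h(w)$ has a rejecting infinite history from $S$ if and only if $w$ has an infinite thread. This verifies Definition 6.2.

By Lemma 6.3 and Theorem 5.2, $|P_S|\ge\mu(S)$, and $|P_S|\ge\beta(S)$ in the Rabin case. By Lemma 6.1 these bounds add up over all $S$.

For $k>1$, let $\mathcal U$ read only the branch $d_1^\omega$. Given an equivalent tree automaton, keep the transitions whose targets in directions $d_2,\dots,d_k$ each accept some tree, and retain their $d_1$-edges. This gives a word automaton with the same states and the same type of condition. An accepting run on a tree restricts to an accepting run of the word automaton. Conversely, an accepting run of the word automaton extends to an accepting run on some tree, by attaching accepted subtrees. So the word automaton accepts the word language of $\mathcal U$, and the bounds apply. ∎

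**Corollary 6.5.** *Over all finite alphabets, the worst-case number of states of a nondeterministic automaton equivalent to an $n$-state alternating automaton is exactly:*

1. *$3^{n-1}+1$ for weak automata;*
2. *$2\cdot3^{n-1}-2^n+2$ for Büchi automata.*

*Each value is the same whether the target uses a Büchi condition on edges or an arbitrary Muller condition.*

**Proof:** The lower bounds follow from Theorem 6.4 and Examples 3.3 and 3.4.

Both values increase with $n$, so for the upper bounds we may assume that all states are reachable. Let $a=|F|$. If $a=0$, only $\emptyset$ is sustained and $\beta(\mathcal S)=2^n$. Let $a\ge1$. For $S\not\subseteq F$ we have $\beta(S)\le2^{|S\setminus F|}-1$. Hence
$$\beta(\mathcal S)\le2^n+2^a\varphi(n-a)\le2^n+2\varphi(n-1).$$
In a weak shape every nonempty sustained set meets $F$. Since $2^a-1\le3^{a-1}$, we then obtain
$$\beta(\mathcal S)\le2^n+(2^a-1)\varphi(n-a)\le2^n+\varphi(n-1).$$
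Theorem 4.2 completes the proof. ∎

**Corollary 6.6.** *All automata of a shape with $n$ states have equivalent Muller automata with at most $2^n$ states if and only if there are no distinct rejecting states $x,y$ in one component and no $f\in F$ such that, together, they satisfy $f\ge x$.*

**Proof:** We have $\mu(\mathcal S)>2^n$ exactly when some sustained set has a block with at least two elements. Such a set supplies $x$, $y$ and $f$. Conversely, given such states, $\{f,x,y\}$ is such a set. ∎

## 7. Five letters, and weakly cyclic TBoxes with two axioms

The alphabet in Theorem 6.4 is large. For the worst weak shape, a few operations generate all that is needed.

**Lemma 7.1.** *Let $\mathcal U$ be a universal automaton with $F=\{q_0\}$, in which no other state leads to $q_0$. Let $Z$ be a set of $z\ge2$ rejecting states. Suppose that nonempty words realise the following maps on $\{q_0\}\cup Z$, where states not mentioned are fixed:*

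1. *every permutation of $Z$;*
2. *$x\mapsto\{x,y\}$ and $y\mapsto\{x,y\}$, for some distinct $x,y\in Z$;*
3. *$x\mapsto\emptyset$ and $q_0\mapsto\{q_0,x\}$, for some $x\in Z$.*

*Then, in every equivalent Muller automaton,*
$$\sum_{X\subseteq Z}\bigl|P_{\{q_0\}\cup X}\bigr|\ \ge\ 3^z-2^z+1 .$$

**Proof:** Conjugating by permutations gives a word $b_{xy}$ of the second kind for every pair, and a word $n_x$ of the third kind for every $x$. The set $S=\{q_0\}\cup X$ is reached by $\prod_{x\in X}n_x$.

If $X=\emptyset$, repeating a word that realises the identity gives an infinite word accepted from $q_0$ and from no state of $Z$.

If $X\ne\emptyset$, let $h(\pi)$ realise $\pi$ on $X$ and fix the rest of $Z$. Let $h(r_x)=n_x$. Let $h(b)$ be the concatenation of the $b_{xy}$ over all pairs in $X$, or an identity word if $|X|=1$. Each $b_{xy}$ contains the identity, so $h(b)$ realises $X\times X$ on $X$. Every $h(\gamma)$ maps $S$ onto $S$. States of $Z\setminus X$ are fixed forever, and so reject every $h(w)$. The rejecting infinite histories from $S$ correspond to the infinite threads of $w$.

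If $Q=\{q_0\}\cup Z$, this shows that $P_{\{q_0\}}\ne\emptyset$ and that $S$ carries $\Lambda(X)$ for $X\neq\emptyset$. Lemma 6.3 and Theorem 5.2 give the total $2^z+\varphi(z)=3^z-2^z+1$.

If $\mathcal U$ has further states, the sets $P_S$ in the statement are understood with $\mathit{Acc}(w)\cap(\{q_0\}\cup Z)$ in place of $\mathit{Acc}(w)$. For $S\subseteq\{q_0\}\cup Z$, the proofs of Lemmas 6.1 and 6.3 hold word for word with this replacement. So these sets are again disjoint, and the same count applies. ∎

**Theorem 7.2.** *For each $n\ge3$ there is a universal weak word automaton with $n$ states and five letters, none of which fails, such that every equivalent Muller automaton has at least $3^{n-1}+1$ states.*

**Proof:** The states are $0,1,\dots,n-1$, with $q_0=0$ and $F=\{0\}$. Put $Z=\{1,\dots,n-1\}$. The letters act as follows, and fix all other states.

| Letter | Action |
|---|---|
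| *swap* | exchanges $1$ and $2$ |
| *rot* | permutes $1,\dots,n-1$ cyclically |
| *mix* | $1\mapsto\{1,2\}$, $2\mapsto\{1,2\}$ |
| *new* | $1\mapsto\emptyset$, $0\mapsto\{0,1\}$ |
| *end* | $0\mapsto\emptyset$ |

By Lemma 7.1, the sets containing $0$ contribute at least $3^{n-1}-2^{n-1}+1$ states.

Each $X\subseteq Z$ is reached by $(\prod_{x\in X}n_x)\,\mathit{end}$. For $X\ne\emptyset$ we have $X=\mathit{Acc}((\prod_{x\in X}n_x)\,\mathit{swap}^\omega)$. Also $\emptyset=\mathit{Acc}(\mathit{mix}\ \mathit{new}\ \mathit{swap}^\omega)$. So all $2^{n-1}$ sets $P_X$ are nonempty, and Lemma 6.1 gives the total. ∎

**Corollary 7.3.** *Let $n\ge3$. Complementing an $n$-state nondeterministic weak word automaton into a Muller automaton takes exactly $3^{n-1}+1$ states in the worst case, already over five letters. The same holds for determinising it into a complete Muller automaton.*

**Proof:** Reading the transitions universally and complementing $F$ turns a nondeterministic weak automaton into a universal weak automaton for the complement, which never fails. The converse also holds. For such a universal automaton, the Büchi construction of Theorem 4.2 is deterministic and complete if it uses only the least moves. A complete deterministic Muller automaton is complemented by complementing its condition. Now apply Corollary 6.5 and Theorem 7.2. ∎

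Weakly cyclic TBoxes look more restricted than weak automata, since the only recursion they permit is from a defined concept to itself. The restriction does not lower the base.

We use one abstract feature $f$, and write $\bigcirc^iC$ for $C$ preceded by $i$ copies of $\exists f$. For $\ell\ge2$, let $\mathcal T_\ell$ consist of the axioms
$$A\doteq(\neg N\sqcup\bigcirc^{\ell}B)\sqcap\bigcirc A,$$
$$B\doteq(\neg D_{-1}\sqcup\bigcirc^{\ell-1}B)\sqcap(\neg D_0\sqcup\bigcirc^{\ell}B)\sqcap(\neg D_1\sqcup\bigcirc^{\ell+1}B).$$
Here $N,D_{-1},D_0,D_1$ are primitive. The concept $B$ is an eventuality, so its unfolding must terminate, whereas $A$ may unfold forever. A model is an infinite word of sets of primitive concepts that satisfies $A$ at the first instant.

**Theorem 7.4.** *Every Muller automaton that accepts exactly the models of $A$ with respect to $\mathcal T_\ell$ has at least $3^\ell-2^\ell+1$ states. A Büchi automaton with $3^{\ell+1}+1$ states suffices.*

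**Proof:** The models are accepted by a universal weak automaton with the accepting initial state $A$ and the rejecting states $B_i=\bigcirc^iB$, for $0\le i\le\ell$. On a letter $a$:

1. $A$ moves to $A$, and also to $B_{\ell-1}$ if $N\in a$;
2. $B_i$ moves to $B_{i-1}$, for $i\ge1$;
3. $B_0$ moves to $\{B_{\ell-1+e}:D_e\in a\}$.

This automaton has $\ell+2$ states, so Corollary 6.5 gives the upper bound.

Put $Z=\{B_0,\dots,B_{\ell-1}\}$. Consider a word $a_0\cdots a_{\ell-1}$ with $D_{-1}\notin a_0$ and $D_1\notin a_{\ell-1}$. It sends $B_i\in Z$ to $\{B_{i+e}:D_e\in a_i\}$, and it sends $A$ to $\{A\}\cup\{B_i:N\in a_i\}$. The word whose letters all equal $\{D_0\}$ is thus the identity on $\{A\}\cup Z$. Modify it in one of three ways.

1. Taking $a_i=\{D_1\}$ and $a_{i+1}=\{D_{-1}\}$ exchanges $B_i$ and $B_{i+1}$. These exchanges generate all permutations of $Z$.
2. Taking $a_0=\{D_0,D_1\}$ and $a_1=\{D_{-1},D_0\}$ sends both $B_0$ and $B_1$ to $\{B_0,B_1\}$.
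3. Taking $a_0=\{N\}$ sends $B_0$ to $\emptyset$ and $A$ to $\{A,B_0\}$.

Lemma 7.1, in its version for automata with further states, gives the lower bound. ∎

## 8. Discussion: the size of a regular model

A satisfiability procedure need not build an equivalent automaton. Isli's procedure looks for one finite tree with back edges that unfolds to an accepting run. One might hope that $2^n$ nodes still suffice for this weaker purpose. They do not.

Call a finite graph that unfolds to an accepted tree a *regular model*. The proof below uses a binary counter made of relations, of the kind known from matrix mortality [Ryzhikov 2024].

**Theorem 8.1.** *Every nonempty $n$-state weak alternating automaton without spatial constraints has a regular model with at most $3^{n-1}+1$ nodes. There are such automata, over alphabets of size $2^{O(n)}$, whose regular models all have $\Omega(3^n/\sqrt n)$ nodes.*

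**Proof:** By positional determinacy, a nonempty nondeterministic Büchi automaton has an accepting run that uses one fixed transition at each state. Corollary 6.5 therefore gives the upper bound.

For the lower bound it suffices to consider words, since the branch $d_1^\omega$ of a regular model is ultimately periodic, with period at most the number of nodes. Fix $2\le s\le n-1$, and define relations $R_1,\dots,R_s$ on $\{1,\dots,s\}$ by
$$R_i(j)=\begin{cases}\{1,\dots,s\}&\text{if }j<i,\\ \{1,\dots,i-1\}&\text{if }j=i,\\ \{j\}&\text{if }j>i.\end{cases}$$
Give a set $O$ the value $\sum_{j\in O}2^{j-1}$. For nonempty $O$, applying $R_i$ leaves $O$ unchanged if $i<\min O$. It lowers the value by one if $i=\min O$, and gives the full set if $i>\min O$. In particular, some product of these relations is empty.

Let $L=\binom{n-1}{s}$. List the $s$-element subsets of $\{1,\dots,n-1\}$ as $T_c$, for $c\in\mathbb Z_L$, and let $T_c(j)$ be the $j$-th element of $T_c$. The automaton is universal, with states $0,\dots,n-1$, initial state $0$ and $F=\{0\}$.

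Its letters are pairs $(c,R)$. Here $R$ is one of the $R_i$ if $c=0$, and the identity otherwise. The letter $(c,R)$ sends $0$ to $\{0\}\cup T_{c+1}$. It sends $T_c(j)$ to $\{T_{c+1}(j'):j'\in R(j)\}$, and fails on all other states.

No $T_c$ contains another. So a word is accepted exactly when its first coordinates advance by one modulo $L$ and its sequence of relations has no infinite thread. Repeating an empty product shows that some word is accepted.

Let $uv^\omega$ be accepted. Then $L$ divides $|v|$, and the relations $R_i$ read in $v^\omega$ form a sequence of period $|v|/L$. Every period contains $R_s$, since otherwise $s$ would carry an infinite thread.

Follow the image of $\{1,\dots,s\}$ along this sequence. By König's lemma it becomes empty. At the last moment when it contains $s$, it must equal $\{s\}$, and its next image is $\{1,\dots,s-1\}$. At least $2^{s-1}-1$ further steps are needed to empty it. None of these steps uses $R_s$, which would restore $s$. Hence $|v|/L\ge2^{s-1}$, that is,
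$$|v|\ge\binom{n-1}{s}2^{s-1}.$$
For $s=\lceil2(n-1)/3\rceil$, this is $\Omega(3^n/\sqrt n)$ by Stirling's formula. ∎

## 9. Conclusion

We have determined how far the state count behind forgetful runs can be achieved by a change of acceptance condition. For every shape, the worst-case difference between Büchi and arbitrary Muller acceptance is exactly $\beta(\mathcal S)-\mu(\mathcal S)$, which is at most $n2^{n-1}$. This is the cost of remembering which component to check next. The cost of remembering which states still owe a visit to an accepting state cannot be avoided. As a result, the correct bound for weak alternating automata is $3^{n-1}+1$, and the base 3 is needed even for weakly cyclic TBoxes with two axioms.

Two questions remain. Theorem 8.1 leaves a gap of order $\sqrt n$ for regular models. We also do not know whether one fixed alphabet attains the bounds of Theorem 6.4 for every shape.
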